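# Spanning trees and the singularities of partial correlation hypersurfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a directed Gaussian graphical model, the parameters at which a partial correlation is at most $\lambda$ in absolute value occupy a volume of order $\lambda^\ell(-\ln\lambda)^{m-1}$. Both exponents are determined here for every graph and every conditioning set, at each parameter point and on all sufficiently large parameter spaces. The formula involves minimum spanning trees and comes from an explicit resolution of singularities. On $p$ nodes it gives $m<2p$. The sharp bound $m\le p-1$ holds whenever some connecting path has all its colliders in the conditioning set. Marginal correlations are treated in closed form.

## 1 Introduction

Algorithms that learn a directed acyclic graph (DAG) by testing partial correlations can fail when a nonzero partial correlation is small. Uhler, Raskutti, Bühlmann and Yu [10] bounded the probability of this event. Lin, Uhler, Sturmfels and Bühlmann [7] showed that its asymptotics is governed by the singularities of certain hypersurfaces. This paper resolves those singularities for all DAGs by a single construction.

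Let $G=(V,E)$ be a DAG on $p$ topologically ordered nodes. Every node counts as its own ancestor. The matrix $A$ has a parameter $a_{uv}$ for each arrow $u\to v$, and zeros elsewhere. The model $X=A^TX+\epsilon$ with $\epsilon\sim\mathcal N(0,I)$ has concentration matrix $K=(I-A)(I-A)^T$.

Fix $S\subset V$ and distinct nodes $i,j\notin S$. Up to a nowhere vanishing factor, the partial correlation $\operatorname{corr}(i,j|S)$ is the $(i,j)$-cofactor of the principal submatrix $K[V\setminus S]$. We assume that it is not identically zero, that is, $i$ and $j$ are d-connected given $S$.

Throughout, $\Omega\subset\mathbb R^E$ is a compact semianalytic set with the origin in its interior, and $\varphi$ is a positive analytic density on $\Omega$. By [7, §3], as $\lambda\to0$,

$$
V_{i,j|S}(\lambda):=\int_{\{a\in\Omega\,:\,|\operatorname{corr}(i,j|S)|\le\lambda\}}\varphi(a)\,da\;\approx\;C\lambda^\ell(-\ln\lambda)^{m-1}. \tag{1}
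$$

The pair $(\ell,m)=\operatorname{RLCT}_\Omega(i,j|S)$ is the *real log canonical threshold*, and $m$ is its *multiplicity*. Pairs are ordered so that a smaller pair means a larger volume. The *local* threshold at a point is the pair for a small neighborhood of that point. The volume $V_G(\lambda)$ of parameters violating strong faithfulness also has the form (1), with the least pair over all d-connected triples [7, Corollary 3.9].

The pair $(\ell,m)$ was found in [7] for trees, for DAGs on at most four nodes, and for some tripartite graphs and bow-ties. A computer calculation gave smoothness, and hence the pair $(1,1)$, for complete DAGs on at most six nodes. Draisma [4] proved smoothness whenever $i\to j$ and $i$ is a parent of every descendant of $j$ in $S$, which covers all complete DAGs. We know of no published formula for general graphs. The standard bound on the multiplicity is the dimension $|E|$, which can be quadratic in $p$.

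Our main result, Theorem 2.2, supplies such a formula. The exponent $\ell$ is the optimal value of an explicit piecewise linear problem, and $m$ is the dimension of its cone of optimal solutions.

Several ingredients have precedents. Passing from a determinant to the incidence variety of its kernel vectors is classical, and Bath and Mustață [3] compare the complex thresholds of the two. Bath, Denham, Schulze and Walther [2] resolve configuration hypersurfaces by applying tropical methods to such a variety. Rossmann and Voll [8] use toric geometry to study kernels of matrices supported on a graph. Toric charts are the standard tool for Newton polyhedra [1], and polyhedral methods give the thresholds of Gaussian latent trees [5]. The removal of arrows leaving $S$ and the rescaling of variances appear in [4]. What we add is a description of the kernel equations as circulations, which yields the Jacobian of the resolution and identifies the strata that occur for real parameters.

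Section 2 states the formula. Section 3 constructs the resolution, and Section 4 derives the local and global thresholds. Section 5 proves the sharp bound on $m$. Section 6 extends the volume statement in Draisma's theorem to singular hypersurfaces and evaluates the threshold of every marginal correlation.

## 2 The split graph

We first simplify $G$. Delete the arrows leaving $S$, which do not occur in $K[V\setminus S]$. Next delete the nodes that are not ancestors of $S\cup\{i,j\}$, and then the connected components not containing $i$. These steps do not change $\operatorname{corr}(i,j|S)$. So we may assume that $G$ is *reduced*: it is connected, every node of $S$ is a sink, and every sink lies in $S\cup\{i,j\}$.

The *split graph* $H$ has a vertex $v^-$ for each $v\in V$ and a vertex $v^+$ for each $v\notin S$. It has an *arrow edge* $u^+v^-$ for each arrow $u\to v$, and a *node edge* $e_v=v^-v^+$ for each $v\notin S$. This graph is connected. Its *root* is $o=i^+$, and it has $d=2p-|S|-1$ other vertices.

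The vertex $j^+$ and all vertices $v^-$ are called *anchored*. The multigraph $\widehat H$ is obtained from $H$ by joining each anchored vertex to $o$ by a new edge, its *anchor*.

A *level function* is a real function $\nu$ on the vertices with $\nu(o)=0$. We write $\alpha_v=\nu(v^+)$ and $\beta_v=\nu(v^-)$. An edge $e=zz'$ of $H$ has *weight* $|e|=\nu(z)+\nu(z')$, and the anchor of $z$ has weight $2\nu(z)$. Put

$$
\Phi(\nu)=2\sum_z\nu(z)-\min_T\sum_{e\in T}|e|, \tag{2}
$$

where $T$ runs over the spanning trees of $\widehat H$. We write $H_h$ and $\widehat H_h$ for the spanning subgraphs formed by the edges of weight at most $h$.

**Definition 2.1.** A level function is *admissible* if:

- **(A1)** every anchored vertex $z$ is joined to $o$ by a path in $H_{2\nu(z)}$;
- **(A2)** every node edge is a heaviest edge of some cycle of $\widehat H$.

The set $\mathcal A$ of admissible level functions is a finite union of closed rational polyhedral cones in $\mathbb R^d$.

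**Theorem 2.2.** *Let $G$ be any DAG and $(i,j,S)$ any d-connected triple. Every nonzero $\nu\in\mathcal A$ satisfies $\nu\ge0$ and $\Phi(\nu)>0$. If $\Omega$ contains $[-7p^3,7p^3]^E$, then $\operatorname{RLCT}_\Omega(i,j|S)=(\ell,m)$, where*

$$
\ell=\min_{\nu\in\mathcal A,\ \alpha_j>0}\frac{\Phi(\nu)}{\alpha_j},
\qquad
m=\dim\{\nu\in\mathcal A:\Phi(\nu)=\ell\alpha_j\}. \tag{3}
$$

*In particular, $m\le 2p-|S|-1$. For every $\Omega$, the volume is $O(\lambda^\ell(-\ln\lambda)^{m-1})$ with these exponents.*

The proof is in Section 4. For admissible $\nu$, condition (A1) allows us to take the minimum in (2) over spanning trees of $H$.

**Example 2.3.** Take the arrows $1\to3$, $2\to3$, $3\to4$ and the correlation $\operatorname{corr}(1,2|4)$. Here $H$ is a tree. The admissible functions are

$$
\beta_1=0,\quad \alpha_3=r,\quad \beta_4=r+s,\quad \beta_3=r+2s,\quad \alpha_2=\beta_2=r+2s+t,
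$$

with $r,s,t\ge0$, and $\Phi=r+s+t$. The ratio $\Phi/\alpha_2$ is least exactly on the ray $r=t=0$. This recovers the pair $(1/2,1)$ of [7, Example 4.7]. ∎

**Example 2.4.** Add the arrow $2\to4$ and consider $\operatorname{corr}(1,3|4)$. Give $1^\pm$ the level $0$, give $3^+$ the level $t$, and give the other four vertices the level $s$. For $0\le s\le t$ this function is admissible and $\Phi=t=\alpha_3$. This two-dimensional cone accounts for the pair $(1,2)$ found for large $\Omega$ in [7, Example 4.8]. On $[-1,1]^4$ the pair is $(1,1)$, so (3) needs a hypothesis on $\Omega$. ∎

## 3 Circulations and toric charts

Orient the edges of $H$ from minus to plus, and the anchors away from $o$. A *circulation* is an edge function with net inflow zero at every vertex. We identify an oriented cycle with its circulation, whose entries are $0$ and $\pm1$.

Let $\mathcal B$ be the open set of edge functions $b$ on $\widehat H$ that are nonzero on node edges and positive on anchors. The values of $b$ on $H$ form a $(V\setminus S)\times V$ matrix $M$, with $M_{uv}$ the value on $u^+v^-$. Let $\delta_v$ be the value on the anchor of $v^-$, and $\kappa$ the value on the anchor of $j^+$. Define

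$$
a(b)_{uv}=-\frac{M_{uv}}{M_{uu}}\sqrt{\frac{\delta_u}{\delta_v}}\qquad\text{for }u\to v. \tag{4}
$$

Together with the values of $b$ on node edges and anchors, these functions are analytic coordinates on $\mathcal B$.

Let $x$ be a real function on the vertices with $x_o=1$, and let $x^+,x^-$ be its restrictions to the plus and minus vertices. Put $x^e=x_zx_{z'}$ for an edge $e=zz'$ of $H$, and $x^e=x_z^2$ for the anchor of $z$. The net inflow of $(b_ex^e)_e$ at $z\ne o$ equals $x_zL_z(b,x)$, where

$$
L_{v^-}=\delta_vx_{v^-}-(M^Tx^+)_v,\qquad
L_{u^+}=(Mx^-)_u+\mathbf 1_{u=j}\,\kappa x_{j^+}.
$$

**Lemma 3.1.** *For $b\in\mathcal B$, the $d\times d$ matrix $N(b)=\partial L/\partial x$ is invertible. The solution $x(b)$ of $L=0$ has $x_{j^+}(b)$ equal to $\operatorname{corr}(i,j|S)$ at $a(b)$, times a nowhere vanishing analytic function of $b$.*

*Proof.* Put $D=\operatorname{diag}(\delta_v)$ and $\Lambda=\operatorname{diag}(M_{uu}/\sqrt{\delta_u})$. By (4), $MD^{-1}M^T=\Lambda K[V\setminus S]\Lambda$. Let $Q$ be this positive definite matrix with $\kappa$ added to its $(j,j)$-entry. Eliminating $x^-$ leaves the equations $(Qx^+)_u=0$ for $u\ne i$. Their coefficient matrix is a principal submatrix of $Q$, so it is invertible. We obtain $x_{j^+}=(Q^{-1})_{ij}/(Q^{-1})_{ii}$. The $(i,j)$-cofactor of $Q$ does not involve $\kappa$, and the claim follows. ∎

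An edge function is a *$\nu$-circulation* if, for every $h$, its restriction to the edges of weight $h$ is a circulation in the graph obtained from $\widehat H_h$ by contracting all lighter edges. For a cycle $\gamma$, let $\operatorname{top}(\gamma)$ agree with $\gamma$ on its heaviest edges and vanish elsewhere. This is a $\nu$-circulation.

**Lemma 3.2.** *A level function $\nu$ is admissible if and only if $\mathcal B$ contains a $\nu$-circulation $q$. In that case $q$ can be chosen with $|a(q)_{uv}|<7p^3$ for all arrows.*

*Proof.* Let $q\in\mathcal B$ be a $\nu$-circulation. A node edge of weight $h$ carries a nonzero value, so it lies on a cycle of the contracted graph. That cycle lifts to $\widehat H_h$, which proves (A2).

Suppose that (A1) fails. Choose a violating vertex $z$ of least level, put $h=2\nu(z)$, and let $Z$ be its component in $H_h$. By minimality, $Z$ contains no anchored vertex of lower level. So the only edges of $\widehat H_h$ between $Z$ and its complement are anchors of weight exactly $h$. There is at least one, and each carries positive flow into $Z$. This contradicts conservation in the contracted graph.

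Conversely, let $\nu$ be admissible. For anchored $z$, let $\gamma_z$ be its anchor followed by a path to $o$ as in (A1). For each node edge $e$, let $\gamma_e$ be a cycle as in (A2). Start with $2p^2\sum_z\operatorname{top}(\gamma_z)$. For each node edge $e$ in turn, add $c_e\operatorname{top}(\gamma_e)$ with $c_e\in\{0,\dots,p\}$. Choose $c_e$ so that the values on $e$ and on the node edges already treated are nonzero. This is possible because each of these at most $p$ edges excludes at most one choice.

The resulting $\nu$-circulation $q$ has nonzero integers on the node edges and values in $[p^2,3p^2]$ on the anchors. All its entries have absolute value at most $2p^2(p+1)+p^2\le4p^3$. By (4), $|a(q)_{uv}|\le4\sqrt3\,p^3<7p^3$. ∎

The function $\nu=0$ is admissible. Indeed, (A1) holds because $H$ is connected. For (A2), follow a directed path from $v$ until it meets $S\cup\{i,j\}$, lift it to $H$ starting with $e_v$, and close it through $o$ using anchors. Thus $\mathcal B$ contains a circulation $q$, and $x(q)=(1,\dots,1)$. The coordinates of $x(b)$ are rational functions of $b$, so they are all nonzero for almost every $b$.

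Choose a complete unimodular fan $\Delta$ in $\mathbb R^d$ refining the arrangement of the hyperplanes $|e|=|e'|$. Such a refinement exists by [6, §2.6]. The order of the weights, including ties, is constant on the relative interior of each cone. Hence $\Phi$ is linear on each cone, and $\mathcal A$ is a union of cones of $\Delta$.

Let $\tau$ be a maximal cone, generated by the lattice basis $\nu_1,\dots,\nu_d$. Fix a spanning tree $T$ of $\widehat H$ that has minimum weight throughout $\tau$. For $e\notin T$, let $\gamma_e$ now denote its fundamental cycle, oriented so that $\gamma_e(e)=1$. The substitution

$$
x_z=\prod_{k=1}^d t_k^{\nu_k(z)} \tag{5}
$$

is a bijection of the torus $(\mathbb R\setminus\{0\})^d$. For $t\in\mathbb R^d$ and $c=(c_e)_{e\notin T}$, define $b=\rho_\tau(t,c)$ by

$$
b_e=c_e\quad(e\notin T),\qquad
b_{e'}=\sum_{e\notin T}\gamma_e(e')\,c_e\,\frac{x^e}{x^{e'}}\quad(e'\in T). \tag{6}
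$$

This map is polynomial, because $|e|\ge|e'|$ on $\tau$ whenever $e'$ lies on $\gamma_e$. Put $U_\tau=\rho_\tau^{-1}(\mathcal B)$.

**Proposition 3.3.**

*(i) On the part of $U_\tau$ where all $t_k\neq0$, the map $\rho_\tau$ is injective, $x(\rho_\tau(t,c))$ is given by (5), and*

$$
|\det\partial\rho_\tau|=|\det N|\prod_k|t_k|^{\Phi(\nu_k)-1}. \tag{7}
$$

*(ii) If $t_k$ vanishes somewhere on $U_\tau$, then $\nu_k\ge0$ and $\Phi(\nu_k)\ge1$.*

*(iii) For compact $B\subset\mathcal B$, the sets $\rho_\tau^{-1}(B)\cap\{t\in[-1,1]^d\}$ are compact. As $\tau$ varies, their images partition $B$ up to null sets.*

*Proof.* For $t$ in the torus, (6) says exactly that $(b_ex^e)$ is a circulation, or equivalently that $L(b,x)=0$. So $x=x(b)$, and $b$ determines $(t,c)$.

Differentiating $L=0$ with $c$ fixed gives $N\,dx+(\partial L/\partial b_T)\,db_T=0$. The matrix $\partial L/\partial b_T$ is the incidence matrix of $T$ without row $o$, with column $e$ multiplied by $x^e$ and row $z$ divided by $x_z$. That incidence matrix has determinant $\pm1$. Therefore

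$$
\Bigl|\det\frac{\partial b_T}{\partial x}\Bigr|=|\det N|\,\frac{\prod_z|x_z|}{\prod_{e\in T}|x^e|},
\qquad
\Bigl|\det\frac{\partial x}{\partial t}\Bigr|=\frac{\prod_z|x_z|}{\prod_k|t_k|}.
$$

The product of these expressions is (7). Part (ii) follows because $x\circ\rho_\tau$ and $\det\partial\rho_\tau/\det N$ are continuous on $U_\tau$.

The sets in (iii) are closed, and they are bounded because $c$ is part of $b$. Almost every $b$ has $x(b)$ in the torus. Such a point has a preimage with $t\in[-1,1]^d$ precisely when $(-\ln|x_z(b)|)_z\in\tau$. The cones cover $\mathbb R^d$, and their overlaps correspond to the null sets $|t_k|=1$. ∎

## 4 Computing the thresholds

In the charts (6), both the partial correlation and the Jacobian are monomials times units. It remains to decide which coordinates can vanish together over a given point.

Call $\nu$ *visible* at $b\in\mathcal B$ if $(b_e\xi^e)_e$ is a $\nu$-circulation for some nowhere zero vertex function $\xi$ with $\xi_o=1$. Let $\mathcal A(b)$ be the closure of the set of functions visible at $b$. It is a union of cones of $\Delta$.

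For a union $\mathcal C$ of such sets, let $\Theta(\mathcal C)$ be the pair (3) with $\mathcal C$ in place of $\mathcal A$. We set $\ell=\infty$ if $\alpha_j$ vanishes on $\mathcal C$.

**Theorem 4.1.** *For every $b\in\mathcal B$, the local threshold of $\operatorname{corr}(i,j|S)$ at $a(b)$ equals $\Theta(\mathcal A(b))$.*

Every parameter point has the form $a(b)$: put $-a_{uv}$ on the arrow edges and $1$ on all other edges.

*Proof.* By Lemma 3.1, we need the local threshold of $x_{j^+}$ at $b$. Consider a point $(t,c)$ of a chart and put $J=\{k:t_k=0\}$. Let $\tau_J$ be the face generated by the $\nu_k$ with $k\in J$, and let $\nu$ lie in its relative interior. Put $\xi_z=\prod_{k\notin J}t_k^{\nu_k(z)}$ and $q_e=b_e\xi^e$.

At $t$, the monomial $x^e/x^{e'}$ in (6) equals $\xi^e/\xi^{e'}$ if $e$ and $e'$ have the same $\nu$-weight. Otherwise it is zero. So $\rho_\tau(t,c)=b$ if and only if $c$ agrees with $b$ off $T$ and

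$$
q=\sum_{e\notin T}q_e\operatorname{top}(\gamma_e). \tag{8}
$$

Since $T$ is a minimum spanning tree for $\nu$, its edges of weight $h$ form a spanning forest of the contracted graph at weight $h$. The fundamental cycles of these forests are the $\operatorname{top}(\gamma_e)$. Thus (8) holds exactly when $q$ is a $\nu$-circulation. In particular, each point over $b$ gives a face whose relative interior is visible.

Conversely, suppose that $\nu$ is visible with witness $\xi$ and lies in the relative interior of $\tau_J$. Write $\xi$ in the form (5), and replace the coordinates $t_k$ with $k\in J$ by zero. The ratios in (6) between edges of equal $\nu$-weight do not involve these coordinates. So (8) produces a point over $b$ whose zero set is $J$.

Near such a point, $x_{j^+}$ and the Jacobian are units times

$$
\prod_{k\in J}t_k^{\nu_k(j^+)}\qquad\text{and}\qquad\prod_{k\in J}t_k^{\Phi(\nu_k)-1}.
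$$

By the monomial case [7, Theorem 7.1], the exponent there is the least of the ratios $\Phi(\nu_k)/\nu_k(j^+)$ for $k\in J$, and the multiplicity is the number of indices attaining it. In view of Proposition 3.3(ii), this pair is $\Theta(\tau_J)$.

By Proposition 3.3(i), each point over $b$ gives a lower bound of this order for the volume near $b$. For the upper bound, apply Proposition 3.3(iii) to a small closed ball around $b$. By compactness, its preimages are covered by finitely many of the neighborhoods just considered. The local threshold is therefore the least of the pairs $\Theta(\tau_J)$, which is $\Theta(\mathcal A(b))$. ∎

Covering $\Omega$ by finitely many small neighborhoods now gives

$$
\Theta\Bigl(\bigcup_{a(b)\in\Omega}\mathcal A(b)\Bigr)
\;\le\;\operatorname{RLCT}_\Omega(i,j|S)\;\le\;
\Theta\Bigl(\bigcup_{a(b)\in\operatorname{int}\Omega}\mathcal A(b)\Bigr). \tag{9}
$$

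For $\Omega=[-r,r]^E$ the two sides agree for all but finitely many $r$. Indeed, they can differ only if $r$ is the infimum of the radii at which some cone of $\Delta$ occurs.

*Proof of Theorem 2.2.* If $b\in\mathcal B$, then $(b_e\xi^e)\in\mathcal B$. Lemma 3.2 thus gives $\mathcal A(b)\subset\mathcal A$. It also shows that every admissible function is visible at some $q$ with $a(q)\in(-7p^3,7p^3)^E$. So the left side of (9) is always at least $\Theta(\mathcal A)$, and both sides equal $\Theta(\mathcal A)$ when $\Omega$ contains that cube. Every cone in $\mathcal A$ occurs as a face $\tau_J$ in the preceding proof, so the positivity statements follow from Proposition 3.3(ii). ∎

The charts also restrict the lower order terms, about which [7, §9] asks.

**Corollary 4.2.** *Let $\psi$ be smooth with compact support in $\mathbb R^E$. Every pole of $\zeta(s)=\int|\operatorname{corr}(i,j|S)|^{-s}\psi\,da$ has order less than $2p$. It has the form $(\Phi(\nu)+2n)/\nu(j^+)$, where $n\ge0$ is an integer and $\nu$ is the primitive generator of a ray of $\Delta$ in $\mathcal A$.*

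*Proof.* Lift the integral to $\mathcal B$, using a bump function in the extra coordinates. By Proposition 3.3 it becomes

$$
\sum_\tau\int_{[-1,1]^d}\prod_k|t_k|^{\Phi(\nu_k)-s\nu_k(j^+)-1}\,\psi_\tau(t,s)\,dt.
$$

Here $\psi_\tau$ is smooth in $t$ and entire in $s$, and it vanishes near $t_k=0$ unless $\nu_k\in\mathcal A$. By Taylor expansion, each of the $d$ variables contributes at most a simple pole, where its exponent is a negative odd integer. ∎

## 5 Bounding the multiplicity

Call a simple path from $i$ to $j$ in the skeleton of $G$ *clean* if its inner nodes in $S$ are exactly its colliders. Clean paths survive the reduction in Section 2. The inequality $m<p$ was observed for $p\le4$ in [7, Theorem 4.6]. We prove it for all $p$ when a clean path exists.

**Theorem 5.1.** *If $i$ and $j$ are joined by a clean path, then for every $\Omega$ we have $\ell=1$ and $m\le p-1$.*

The chain on $p$ nodes attains this bound [7, §5].

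A clean path $P$ lifts to a path $\widehat P$ from $o$ to $j^+$ in $H$, by inserting node edges between its arrow edges and at its ends where necessary. If $v\notin S$ and $v^-\in\widehat P$, then $e_v\in\widehat P$.

Each vertex $z\notin\widehat P$ is given a *home edge*. If $z=v^\pm$ and both $v^+$ and $v^-$ exist and lie off $\widehat P$, its home edge is $e_v$. Otherwise $z$ is a minus vertex, and its home edge is its anchor. We call an admissible function *tight* if $\Phi(\nu)=\alpha_j$.

**Lemma 5.2.** *Let $P$ be clean. Then $\Phi(\nu)\ge\alpha_j$ on $\mathcal A$. If $\nu$ is tight, then:*

- **(T1)** *two vertices of $\widehat P$ that are connected in $\widehat H_h$ are connected there along $\widehat P$;*
- **(T2)** *the home edge of each $z\notin\widehat P$ has the least weight among the edges at $z$, and another edge at $z$ has the same weight.*

*Proof.* Let $r(h)$ count the edges of $\widehat P$ heavier than $h$. Let $s(h)$ count the vertices off $\widehat P$ whose home edge is heavier than $h$. Let $c(h)$ count the components of $\widehat H_h$ not containing $o$. All weights are nonnegative, so a minimum spanning tree has weight $\int_0^\infty c(h)\,dh$. Also $\int_0^\infty(r+s)\,dh=2\sum_z\nu(z)-\alpha_j$. Hence

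$$
\Phi(\nu)-\alpha_j=\int_0^\infty\bigl(r(h)+s(h)-c(h)\bigr)\,dh. \tag{10}
$$

At most $r(h)$ of the components counted by $c(h)$ meet $\widehat P$. Let $Z$ be a component that misses $\widehat P$. It contains no anchors. If it is a single vertex, it contributes one to $s(h)$.

Suppose that $Z$ is larger. By (A2), each node edge in $Z$ has an arrow edge of $Z$ at each end, so $Z$ contains arrow edges. Among the corresponding arrows, let $u$ be the earliest tail and $v$ the latest head. Then no node edge of $Z$ meets $u^+$ or $v^-$. So $Z$ contributes at least two to $s(h)$.

The integrand in (10) is thus nonnegative. It is a right-continuous step function, so for tight $\nu$ it vanishes for every $h\ge0$. Then exactly $r(h)+1$ components meet $\widehat P$, which is (T1). Moreover, every vertex counted by $s(h)$ is isolated in $\widehat H_h$, so home edges have least weight. The second edge in (T2) comes from (A2) if the home edge is a node edge, and from (A1) if it is an anchor. ∎

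*Proof of Theorem 5.1.* Negating all coefficients at $i$ negates $\operatorname{corr}(i,j|S)$. This locally Lipschitz function therefore takes both signs in every ball around the origin, so $V_{i,j|S}(\lambda)\ge c\lambda$ for some $c>0$ and small $\lambda$. With Lemma 5.2 and Theorem 2.2 this gives $\ell=1$.

It remains to bound the dimension of a relatively open cone $F$ of $\Delta$ consisting of tight functions. We find one linear relation on $F$ for each $v\notin S$.

Call $v$ a *fork* if $v^+\in\widehat P$ and $v^-\notin\widehat P$. This may include $i$ and $j$. Let $g_v$ be the anchor of $v^-$ if $v$ is a fork, and $g_v=e_v$ otherwise. Regard the weights as linear forms in all the levels, including $\nu(o)$. Each has nonnegative coefficients summing to $2$. The forms $|g_v|$ have disjoint supports.

We claim that on $F$ each $g_v$ has the same weight as an edge $f_v$ that is none of the $g_u$. If $g_v\notin\widehat P$, it is the home edge of $v^-$, and we take for $f_v$ the second edge at $v^-$ given by (T2).

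If $g_v\in\widehat P$, let $h$ be its weight at some point of $F$. By (A2), $g_v$ lies on a cycle of the contracted graph at weight $h$. By (T1), the edges of $\widehat P$ contain no cycle of that graph. So some edge off $\widehat P$ has weight $h$. We take that edge for $f_v$, replacing it by $f_u$ if it equals some $g_u$. This proves the claim.

Next we show that the forms $|g_v|-|f_v|$ are linearly independent. Suppose that

$$
\sum_{v\in U}\eta_v|g_v|=\sum_{v\in U}\eta_v|f_v|,
$$

with $U\ne\emptyset$ and all $\eta_v\neq0$. The absolute values of the coefficients on the left sum to $2\sum|\eta_v|$, so nothing cancels on the right. Every vertex occurring in some $|f_v|$, $v\in U$, therefore occurs on the left.

The left side involves $|U|$ minus vertices, and each $|f_v|$ involves at most one. So each $|f_v|$ involves exactly one, and different $v$ give different ones. If $v\in U$ were a fork, then $f_v$ would be an edge of $H$ at $v^-$. The coefficient of $\beta_v$ would give $2\eta_v=\eta_v$. Thus $U$ contains no fork.

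Let $v$ be the latest node of $U$. Then $v^+$ occurs in some $f_u$, together with a vertex $w^-$ with $w\in U$. Since $f_u\ne g_v=e_v$, we have $v\to w$. This contradicts the choice of $v$.

These $p-|S|$ forms vanish on constant functions, so they remain independent on the hyperplane $\nu(o)=0$. Hence $\dim F\le d-(p-|S|)=p-1$. ∎

**Example 5.3.** Take all arrows from $\{1,2\}$ to $\{3,4\}$ and from $\{3,4\}$ to $\{5,6\}$. The value $\operatorname{RLCT}(1,2|5,6)=(1,1)$ required repeated blowups in [7, Example 6.6 and §7].

Let $\nu$ be tight. By (T2), $\beta_1=0$, $\beta_2=\alpha_2$, and $\beta_5=\beta_6=\min(\alpha_3,\alpha_4)=:t$. By (A2), $\beta_3,\beta_4\ge t$. By (A1) for $5^-$, one of $e_3,e_4$ has weight at most $2t$, so we may assume $\alpha_3=\beta_3=t$.

The arrow edge $1^+3^-$ has weight $t$. Applying (T1) to $1\to4\to5\leftarrow3\leftarrow2$ gives $|e_3|,|e_4|\le t$. Hence $t=0$, and all levels except $\alpha_2=\beta_2$ vanish. So $m=1$. ∎

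## 6 Asymptotics in closed form

A tight function satisfies (T1) and (T2) for all clean paths at once. This often leaves only one degree of freedom.

**Theorem 6.1.** *Suppose that a clean path exists and that, in the reduced graph:*

- *(a) each node other than $i,j$ is missed by some clean path;*
- *(b) each of $i,j$ either has no descendant in $S$, or is the tail of an arrow on some clean path.*

*Then $V_{i,j|S}(\lambda)\approx C\lambda$ for every $\Omega$.*

Draisma's hypothesis [4] implies these conditions. The arrow $i\to j$ is a clean path, and any descendant $s\in S$ of $j$ gives the clean path $i\to s\leftarrow\cdots\leftarrow j$. Theorem 6.1 requires neither adjacency nor smoothness.

**Lemma 6.2.** *If $\nu$ is tight and $P$ is clean, then every value of $\nu$ is attained on $\widehat P$.*

*Proof.* In this proof, regard the anchor of a vertex as a loop at that vertex. For $z\notin\widehat P$, let $z^*$ be the other end of its home edge. By (T2), $\nu(z^*)$ is the least level of a neighbor of $z$, and this level is also reached along a second edge.

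Suppose that a value $k$ is not attained on $\widehat P$. Among the vertices $z$ of level $k$, let $Z$ consist of those for which $\nu(z^*)$ takes its least value $k'$. If $z\in Z$, then every neighbor $z'$ of $z^*$ with $\nu(z')\le k$ lies in $Z$. Indeed, (T2) at $z^*$ gives $\nu(z')=k$, and then (T2) at $z'$ gives $\nu(z'^*)\le k'$.

The set $Z$ contains a minus vertex. Otherwise take the earliest $v$ with $v^+\in Z$. The second edge at $v^-$ leads to $v^-$ or to $u^+$ with $u\to v$, and either is a contradiction.

Now take the latest $v$ with $v^-\in Z$. If $(v^-)^*=v^+$, then $v\ne j$, and the second edge at $v^+$ leads to some $w^-\in Z$ with $v\to w$. So $(v^-)^*=v^-$, whence $k'=k$ and $Z^*=Z$. It follows that no edge of $H_{2k}$ leaves $Z$. This contradicts (A1) for $v^-$. ∎

**Lemma 6.3.** *Assume that a clean path exists and that (b) holds, and let $\nu$ be tight. Then $\beta_i=0$. Suppose further that*

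$$
\beta_s=\min_{u\to s}\alpha_u,\qquad
\alpha_v=\min\bigl(\beta_v,\min_{u\to v}\alpha_u\bigr),\qquad
\beta_v=\min_{v\to w}\beta_w \tag{11}
$$

*for all $s\in S$ and all $v\notin S\cup\{i,j\}$. Then $\nu$ takes only the values $0$ and $\alpha_j$.*

*Proof.* If one of $i,j$ is not a sink and has no descendant in $S$, then it has a directed path to the other, and that path is clean. So (b) says that each of $i,j$ is a sink or a tail on some clean path.

If $i$ is such a tail, (T2) at $i^-$ gives $\beta_i\le\alpha_i=0$. Suppose that $i$ is a sink. Condition (A2) gives $\alpha_v\ge\min(\beta_v,\min_{u\to v}\alpha_u)$ for all $v\notin S$. Iterating from $\alpha_i=0$, we find a node with $\beta_v=0$. By (A1), $v^-$ is joined to $o$ in $H_0$. The only edge of $H$ at $o$ is $e_i$, so again $\beta_i=0$.

If $j$ is a sink, then (A1) and (A2) at $j^+$ give $\beta_j=\alpha_j$, and we let $P$ be any clean path. Otherwise choose $P$ with $j$ as a tail.

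Walk along $P$ from $i$. By (11) and induction, an inner node $v$ has $\alpha_v=0$ if $v\notin S$. It has $\beta_v=0$ if $v\in S$ or if it is entered from a child.

From any other inner node $v$, the path follows arrows to a collider or to $j$. In the first case (11) gives $\beta_v=0$. In the second case $j$ is a sink. Iterating the last equation in (11) gives a directed path from $v$ that stops at its first node $w\in S\cup\{i,j\}$, with $\beta_v=\beta_w$. If $w\in S$, then $\alpha=0$ propagates along this path and $\beta_w=0$. In every case $\beta_v\in\{0,\alpha_j\}$.

So only these two values occur on $\widehat P$, and Lemma 6.2 finishes the proof. ∎

*Proof of Theorem 6.1.* For a node missed by a clean path, (T2) gives its equations in (11). By (a) and Lemma 6.3, the tight functions lie on finitely many rays. Theorems 2.2 and 5.1 then give $(\ell,m)=(1,1)$ for every $\Omega$. ∎

Now let $S=\emptyset$. A node $u\notin\{i,j\}$ is a *choke point* if it lies on all directed paths from common ancestors of $i$ and $j$ to $i$, or on all such paths to $j$. The notion comes from the tetrad representation theorem [9].

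**Theorem 6.4.** *In any DAG, if $i$ and $j$ have a common ancestor and exactly $k$ choke points, then for every $\Omega$,*

$$
V_{i,j|\emptyset}(\lambda)\approx C\lambda(-\ln\lambda)^k.
$$

*Proof.* First let $k=0$, and let $w$ be the latest common ancestor. Directed paths from $w$ to $i$ and to $j$ form a clean path $P_0$ containing no other common ancestor. Condition (b) is automatic. If (a) holds, Theorem 6.1 applies.

Otherwise some $u\notin\{i,j\}$ lies on all clean paths. Take a directed path from a common ancestor to $i$ that avoids $u$, and shorten it to start at its last common ancestor $c$. With a directed path from $c$ to $j$ it forms a clean path $P_1$, on which $u$ lies strictly between $c$ and $j$. Symmetrically, there is a clean path $P_2$ on which $u$ lies strictly between the top node and $i$. So $u$ is a common ancestor on $P_0$, that is, $u=w$.

Let $\nu$ be tight. Then $\beta_i=0$, and (11) holds except possibly at $w$. Walking along $P_1$ from $i$ gives $\alpha=0$ at all nodes before $w$, the last of which is a parent of $w$. Since $w$ is a fork of $P_0$, (T2) gives $\beta_w=0$. By (11), $\beta$ also vanishes at those nodes. Hence $o$ is joined to $w^-$ in $H_0$.

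The path $\widehat P_2$ visits $w^+$ before $w^-$, so (T1) gives $\alpha_w=0$. By (A2), some child of $w$ has $\beta=0$. Thus (11) holds at $w$ as well, and Lemma 6.3 gives $m=1$.

For $k>0$ we use induction. By symmetry, let $u$ be a choke point for the paths to $i$. Let $G_1$ be the union of the directed paths from $u$ to $i$, and let $G_2$ be induced on the nodes that are ancestors of $u$ or of $j$. These graphs share only $u$, since any other shared node would be a common ancestor with a path to $i$ avoiding $u$.

The covariance of $X_i$ and $X_j$ is the sum of the weights of all pairs of directed paths from a common ancestor to $i$ and to $j$. Splitting the first path at $u$ gives

$$
\operatorname{Cov}_G(X_i,X_j)=\operatorname{Cov}_{G_1}(X_i,X_u)\cdot\operatorname{Cov}_{G_2}(X_u,X_j).
$$

A node on all paths to $i$ from the common ancestors lies on all their parts before $u$ or on all their parts after $u$. So the choke points other than $u$ are exactly those of $(i,u)$ in $G_1$ and those of $(u,j)$ in $G_2$. If there are $k_1$ and $k_2$ of these, then $k=k_1+k_2+1$.

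The two factors have disjoint variables, so on a cube their zeta functions multiply. The threshold is the first pole together with its order [7, Definition 3.2]. By induction it equals $(1,k_1+1+k_2+1)=(1,k+1)$ on every cube centered at the origin. Finally, $\Omega$ lies between two such cubes. ∎

## 7 Discussion

Theorem 2.2 determines both exponents in (1) for every DAG once the parameter space is large enough. Minimizing over triples gives those of $V_G(\lambda)$, which is the worst-case analysis suggested in [7, Example 4.8]. For a smaller cube, (9) gives the exact pair except at finitely many radii, where we obtain only bounds. The results of Sections 5 and 6 hold for every $\Omega$, including $[-1,1]^E$.

Two questions remain open. We do not know whether $m\le p-1$ holds for triples without a clean path, where we have only the bound $2p-|S|-1$ of Theorem 2.2. Also, the fan $\Delta$ can be very large, and we do not know whether the dimension in (3) can be computed in polynomial time.
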